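# Active Automata Learning with Θ(kn^{3/2}) Quantum Output Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $L^\#$ algorithm of Vaandrager, Garhewal, Rot and Wißmann learns a Mealy machine with $n$ states and $k$ inputs from $O(kn^2+n\log m)$ output queries and $n-1$ equivalence queries, where $m$ bounds the length of counterexamples. We lower both bounds, for arbitrary Mealy machines, when output queries can be posed in superposition. With high probability, our learner runs in polynomial time and needs $O(kn^{3/2}+n\log m)$ output queries and about $n/2$ equivalence queries, which remain classical. More generally, for every $\ell\ge2$, it needs about $n/\ell$ equivalence queries when given $O(k^{\ell/2}n^{3/2}+n\log m)$ output queries. For each fixed $\ell$, we prove that the term $k^{\ell/2}n^{3/2}$ is optimal up to a constant factor.

## 1 Introduction

Angluin [2] showed in 1987 that a finite automaton can be identified in polynomial time with the help of a teacher. In the version for Mealy machines, an *output query* asks how the hidden machine responds to an input word. An *equivalence query* submits a hypothesis, which the teacher either accepts or refutes with a counterexample.

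Rivest and Schapire [20] brought the number of output queries down to $O(kn^2+n\log m)$, with a linear number of equivalence queries. Later algorithms, such as TTT [13], perform better in practice but have the same worst-case bound. This includes $L^\#$, due to Vaandrager, Garhewal, Rot and Wißmann [22]. Their main theorem gives $O(kn^2+n\log m)$ output queries and at most $n-1$ equivalence queries, and Wißmann [24] recently verified the query bound in Agda. The quadratic term arises because each of the $kn$ transitions may have to be compared with each of the $n$ states.

We present a learner $L^{\mathsf Q}$ that improves both counts by posing its output queries in superposition. It needs no assumption on the hidden machine and knows neither $n$ nor $m$.

- With probability at least $0.99$, it uses $O(kn^{3/2}+n\log m)$ *output queries* and at most $\lceil n/2\rceil+n/100$ *equivalence queries* (Corollary 3.10). The leading term of the symbol complexity in [22] also drops by a factor $\sqrt n$.
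- A lookahead parameter $\ell\ge2$ gives a *trade-off*: $O(k^{\ell/2}n^{3/2}+n\log m)$ output queries and about $n/\ell$ equivalence queries (Theorem 3.9).
- These bounds are *optimal*, apart from the term $n\log m$. For $k\ge3$, every quantum learner with $n-1$ equivalence queries needs $\Omega(kn^{3/2})$ output queries. The trade-off is tight for each fixed $\ell$ (Theorem 4.1).

Superposition is the only addition to the learning game of [22]. It is available in principle whenever output queries are answered by a circuit that the learner can run, since such a circuit can be made reversible [6]. It is not available for a physical device with a classical interface. Some addition is necessary: for $k\ge3$, even a randomized classical learner with $n-1$ equivalence queries needs $\Omega(kn^2)$ output queries (Remark 4.3).

*Related work.* The classical ingredients of $L^{\mathsf Q}$ are known. We use the basis and frontier of [22], the discrimination trees of Kearns and Vazirani [14], and the binary search of [20]. Balcázar et al. [3] showed that equivalence queries can be traded for membership queries, and proved classical lower bounds. Kruger, Garhewal and Vaandrager [16] give further lower bounds and a version of $L^\#$ with lookahead. Our lookahead follows the conformance tests of Vasilevskii [23] and Chow [7]. Other recent work saves queries through prior knowledge of the hidden machine [10, 17].

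Servedio and Gortler [21] compare quantum and classical membership queries in general. Qiu [19] learns quantum automata, a different class of targets. We know of no earlier quantum speed-up for learning ordinary automata in Angluin's model.

We build on the principle, developed by Lin and Lin [18] and by Beigi and Taghavi [4], that Grover search [11] speeds up an algorithm whose answers can mostly be guessed. Our sifting procedure follows the idea of Kothari's oracle identification algorithm [15]. These results treat a single computation, whereas an automata learner must stop for a linear number of classical exchanges with an adversarial teacher. We control the resulting errors by rolling back, in the spirit of [9, 12]. The lower bound uses Ambainis's adversary method [1], with queries charged to subproblems as in Belovs and Yolcu [5].

Section 2 defines the game and our search routine. Section 3 presents the algorithm and Section 4 the lower bounds. All proofs are in Appendix A.

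## 2 Mealy Machines and Quantum Queries

Fix a set $I$ of $k\ge2$ inputs and a set $O$ of outputs, encoded as bit strings of a fixed length. All Mealy machines are complete, and $\epsilon$ is the empty word. The hidden machine $\mathcal M=(Q,q_0,\delta,\lambda)$ has $n$ states up to equivalence. Counterexamples have length at most $m$, where $m\ge2$.

For $w\in I^+$, let $f(w)$ be the last symbol of $\lambda(q_0,w)$. Words $u$ and $v$ are *apart* if $f(ue)\ne f(ve)$ for some $e\in I^+$. A set of pairwise apart words has at most $n$ elements.

**Definition 2.1.** The teacher answers two kinds of queries.

- **OutputQuery.** The learner chooses a length bound $B$, and the teacher applies the unitary
$$|\sigma\rangle|y\rangle\mapsto|\sigma\rangle|y\oplus\lambda(q_0,\sigma)\rangle\qquad(\sigma\in I^{\le B}),$$
with output words padded by zeros. The query counts as $B$ input symbols.
- **EquivQuery$(\mathcal H)$.** Given a classical description of a Mealy machine $\mathcal H$, the teacher answers `yes` if $\mathcal H$ is equivalent to $\mathcal M$. Otherwise it returns a counterexample of its choice.

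A classical output query is the special case of a basis state. Our learner uses superposition only to find false statements in a list.

**Definition 2.2.** A *claim* is a statement "$f(w)=o$" or "$f(w)\ne o$". For a list $\Lambda$ of claims and $g\ge1$, the set $\mathrm{First}_g(\Lambda)$ contains the positions of the first $g$ false claims, or of all false claims if there are fewer than $g$.

A *report* is any set $R$ of at most $g$ positions. Its *certificate* is obtained from $\Lambda$ by negating the claims at positions in $R$ and, if $|R|=g$, deleting everything after position $\max R$.

A report equals $\mathrm{First}_g(\Lambda)$ if and only if every claim in its certificate is true.

**Lemma 2.3.** Let $0<\rho\le1/2$. In polynomial time and with error probability at most $\rho$, the learner can compute

1. $\mathrm{First}_g$ of a list of length at most $N$, using $O(\sqrt{gN}\log(1/\rho))$ output queries;
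2. $\mathrm{First}_1$ of each of $a$ lists of length at most $N$, using $O(a\sqrt N\log(1/\rho))$ output queries in total.

Even when they err, these routines respect the query bounds and return reports that contain only positions of false claims.

## 3 Learning Algorithm

Fix a lookahead $\ell\ge2$. We first describe *exact runs*, in which every report is correct. Section 3.5 deals with errors.

### 3.1 Hypothesis construction

The learner maintains a prefix-closed *basis* $S\subseteq I^*$, with *frontier* $F=SI\setminus S$. A query in superposition leaves no trace that could be stored in an observation tree, so we record apartness in a discrimination tree.

**Definition 3.1.** A *test* is a pair $(e,o)\in I^+\times O$. A word $u$ *passes* it if $f(ue)=o$ and *fails* it otherwise. A *discrimination tree* is a binary tree whose leaves are the elements of $S$. Each inner node carries a test and has one child for each result.

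For $s\in S$, the list $\mathrm{path}(u,s)$ consists of the claims stating that $u$ follows the branch from the root to $s$. We write $\mathrm{leaf}(u)$ for the unique $s$ for which all these claims are true.

The learner also stores the outputs $f(si)$, for $s\in S$ and $i\in I$, and a map $h\colon S\cup F\to S$ that is the identity on $S$. The *hypothesis* $\mathcal H$ has state set $S$, initial state $\epsilon$, and
$$\delta^{\mathcal H}(s,i)=h(si),\qquad\lambda^{\mathcal H}(s,i)=f(si).$$
Exact runs maintain the invariant
$$h(u)=\mathrm{leaf}(u)\quad\text{for all }u\in S\cup F.\tag{I}$$
It implies that basis words are pairwise apart, and hence that $|S|\le n$.

**Definition 3.2.** A *conflict* is a triple $(s,x,e)\in S\times I^*\times I^+$ with
$$f(sxe)\ne f(\delta^{\mathcal H}(s,x)\,e).$$

If a counterexample is cut after its first wrong output, the resulting word $xi$ gives the conflict $(\epsilon,x,i)$. One classical output query locates the cut.

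### 3.2 Main loop of the algorithm

Before submitting $\mathcal H$, the learner checks a set $C$ of predictions. For every $s\in S$ and every word $x$ with $1\le|x|\le\ell$, this set contains

- the claims of $\mathrm{path}(sx,\delta^{\mathcal H}(s,x))$, and
- the claim that $f(sx)$ is the last symbol of $\lambda^{\mathcal H}(s,x)$.

Under (I), a false claim of the first kind, at a test $(e,o)$, gives the conflict $(s,x,e)$. A false claim of the second kind, with $x=x'i$, gives the conflict $(s,x',i)$.

In Algorithm 1, both $\mathcal H$ and $C$ always refer to the current data. The set $D$ holds the claims that have already been confirmed.

**Algorithm 1.** Main loop of $L^{\mathsf Q}$.

```
S ← {ε};  tree ← the single leaf ε;  D ← ∅;  Sift(ε)
loop
  if C \ D is nonempty then                                  Rule (R1)
      Λ ← a list of min(k^ℓ·|S|, |C \ D|) distinct claims of C \ D
      compute First_1(Λ)
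      add to D the claims before the first false one (all, if none)
      if a claim was false then Refine(its conflict)
  else                                                       Rule (R2)
      if EquivQuery(H) = yes then return H
      xi ← the counterexample, cut after its first wrong output
      repeat ℓ times: Refine(ε, x, i)
```

The call Sift$(v)$ determines $f(vi)$ and $h(vi)$ for all inputs $i$. The call Refine turns a conflict into a new basis word and restores (I), as Lemma 3.5 will show. The lookahead allows the same counterexample to be used $\ell$ times.

**Lemma 3.3.** In an exact run, $(\epsilon,x,i)$ is a conflict at each of the $\ell$ calls in (R2).

### 3.3 Counterexample processing

The following is the binary search of [20]. It does not depend on (I).

**Lemma 3.4.** From a conflict $(s,x,e)$, the learner can find a word $v\in F$ and a word $e'$ with $f(ve')\ne f(h(v)e')$, using $O(\log(|x|+2))$ classical output queries. The word $e'$ is a suffix of $x$ followed by $e$.

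Refine$(s,x,e)$ has three parts.

1. Find $v$ and $e'$. Put $r=h(v)$ and $U=\{u\in F\setminus\{v\}:h(u)=r\}$. Replace the leaf $r$ by the test $(e',f(ve'))$, with leaf $v$ for passing and leaf $r$ for failing. Add $v$ to $S$ and set $h(v)=v$.
2. Call Split$(U)$, which assigns each word of $U$ to $v$ or $r$ according to the new test.
3. Call Sift$(v)$.

### 3.4 Splitting and sifting

*Splitting.* If $U$ is nonempty, order it, and put $c=|U|$ and $g=\lceil k^2|S|/c\rceil$. Split works in *passes*. A pass forms two lists over the words $u\in U$ not yet assigned. One list claims that each $u$ passes the new test, and the other that each $u$ fails it. The learner computes $\mathrm{First}_g$ of both lists. The longer certificate gives the test results for an initial segment of the unassigned words, and $h$ is updated on that segment. Passes are repeated until all words are assigned.

An uneven split needs few passes. An even split may need many, but it separates many pairs of frontier words, and no pair is separated twice.

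*Sifting.* Sift$(v)$ obtains the $k$ outputs $f(vi)$ classically and places the words $vi$ at the root. The *heavy path* from a node always continues to the child with more leaves, with ties broken arbitrarily.

Sifting proceeds in stages. For each word that is still at an inner node, the learner lists the claims that it follows the heavy path from there. It computes $\mathrm{First}_1$ of all these lists together. A word with an empty report moves to the end of its heavy path. Any other word moves to the child that leaves the heavy path at the reported node. When $vi$ reaches a leaf, that leaf becomes $h(vi)$.

**Lemma 3.5.** Suppose (I) holds, Refine receives a conflict, and all reports are correct. Then Refine moves one frontier word to the basis, replaces one leaf by a test with two leaves, and restores (I).

We divide a run into *steps*. A step is one of the following, together with the bookkeeping that follows it:

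- the computation of $\mathrm{First}_1$ in (R1);
- an equivalence query, including the cut of the counterexample;
- part 1 of Refine;
- one pass of Split;
- one call of Sift.

The certificate of a step is the concatenation of the certificates of its reports. It is empty if the step has no reports.

**Theorem 3.6.** An exact run has at most $18n$ steps. It poses at most $\lceil n/\ell\rceil$ equivalence queries, including the successful one.

**Lemma 3.7.** Whether or not (I) holds, a step with basis size at most $\nu$ can be executed with
$$O\big(k^{\ell/2}\sqrt\nu\,\log(1/\rho)+\log m\big)$$
output queries. Its certificate has at most $2k^\ell\nu$ claims, and with probability at least $1-\rho$ they are all true.

### 3.5 Audits

Making every step correct with probability $1-1/n$ would cost a logarithmic factor. We keep $\rho$ independent of $n$ and let the learner repair its mistakes.

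The learner keeps a *log* of steps. Each entry holds the certificate of a step and the complete configuration before it. A clock $\tau$ counts all steps executed and is never turned back.

After each step with even $\tau$, let $2^j$ be the largest power of two dividing $\tau$. The learner performs an *audit of level $j$*:

1. Concatenate, in order, the certificates of the logged steps executed after time $\tau-2^j$.
2. Compute $\mathrm{First}_1$ of this list, with error probability at most $4^{-j}$.
3. If a claim is reported, delete its step and all later steps from the log, and restore the configuration before that step.

After an error, Refine may receive a triple that is not a conflict. It checks this with two classical queries. If the check fails, the learner executes empty steps until an audit rolls it back. All other operations are well defined without (I).

The learner $L^{\mathsf Q}$ is Algorithm 1 with these audits. Call a step *sound* if, just after its execution, the whole log contains only true claims. All other steps are *wasted*.

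**Lemma 3.8.** The sound steps form an initial part of an exact run. The expected number of wasted steps is at most $108\rho n$.

### 3.6 Complexity

**Theorem 3.9.** Let $\ell\ge2$ and $0<\gamma\le1/2$, and put $\rho=\gamma^2/108$. For every hidden machine and every teacher, $L^{\mathsf Q}$ halts with probability 1 and returns a machine equivalent to $\mathcal M$. With probability at least $1-\gamma$, all of the following hold:

1. It poses $O\big(k^{\ell/2}n^{3/2}\log(1/\gamma)+n\log m\big)$ output queries, each of length $O(m+\ell n)$.
2. It poses at most $\lceil n/\ell\rceil+\gamma n$ equivalence queries, on hypotheses with at most $(1+\gamma)n$ states.
3. Its running time is polynomial in $n$, $k^\ell$, $m$, $\log(1/\gamma)$ and the length of an output symbol.

Taking $\ell=2$ and $\gamma=1/100$ gives the improvement of [22, Theorem 3.14].

**Corollary 3.10.** With probability at least $0.99$, $L^{\mathsf Q}$ uses $O(kn^{3/2}+n\log m)$ output queries and at most $\lceil n/2\rceil+\lfloor n/100\rfloor$ equivalence queries. If $n\in O(m)$, it then uses $O(kmn^{3/2}+nm\log m)$ input symbols.

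This bound on equivalence queries is at most $n-1$ for every $n\ge2$. A classical check of $C$ with $\ell=2$ would cost an extra factor $k$. Here it is absorbed by the cost of sifting, because an exact run meets fewer than $n$ false predictions.

## 4 Lower Bounds

Assume that $O$ contains two outputs, written 0 and 1. A *$(T,E)$-learner* is a learner with the following guarantee. For every machine with at most $n$ states and every teacher, it receives `yes` within $T$ output queries and $E$ equivalence queries with probability at least $1/2$. It may know $n$, and its running time and hypothesis size are unrestricted.

**Theorem 4.1.** Fix $0<\beta<1$ and $\ell\ge2$. For sufficiently large $n$ and all $k\ge2$, every quantum $(T,E)$-learner satisfies:

1. If $E\le(1-\beta)(k-1)n$, then $T\in\Omega(kn^{3/2})$.
2. If $E\le(1-\beta)n/(\ell-1)$, then $T\in\Omega(k^{\ell/2}n^{3/2})$.

The implied constants depend only on $\beta$ and $\ell$.

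The hard machines contain many independent combination locks that end in a shared chain of states. A counterexample gives away at most one lock, and each remaining lock requires a search of its own.

Taking $\beta=1/2$ in part 1 covers all learners with $n-1$ equivalence queries, for $k\ge3$. Part 2 and Theorem 3.9 together determine the trade-off for smaller budgets.

**Corollary 4.2.** Fix $0<\alpha<1$ such that $1/\alpha$ is not an integer. With $\alpha n$ equivalence queries, the optimal number of quantum output queries is
$$\Theta\big(k^{\lceil1/\alpha\rceil/2}\,n^{3/2}\big),$$
apart from the additive term $O(n\log m)$ in the upper bound.

**Remark 4.3.** In case 1 of Theorem 4.1, a classical randomized learner needs $T\in\Omega(kn^2)$. Classical bounds of this kind go back to [3]. We include the short argument only to show that superposition is needed.

## 5 Conclusions and Future Work

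Quantum output queries reduce the leading term of the $L^\#$ bound from $kn^2$ to $kn^{3/2}$. The same budget suffices to save about half of the equivalence queries. Both the leading term and the trade-off for smaller linear budgets are optimal.

Our results are theoretical, and we have not implemented the learner. Corollary 4.2 leaves open the boundary cases $\alpha=1/\ell$, and we have not shown that the term $n\log m$ is needed. It would also be useful to know how much of the gain survives when only a few output queries can be made coherently in succession.

## References

1. A. Ambainis. Quantum lower bounds by quantum arguments. *J. Comput. Syst. Sci.* 64, 2002.
2. D. Angluin. Learning regular sets from queries and counterexamples. *Inf. Comput.* 75, 1987.
3. J. L. Balcázar, J. Díaz, R. Gavaldà, O. Watanabe. The query complexity of learning DFA. *New Generation Computing* 12, 1994.
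4. S. Beigi, L. Taghavi. Quantum speedup based on classical decision trees. *Quantum* 4, 2020.
5. A. Belovs, D. Yolcu. One-way ticket to Las Vegas and the quantum adversary. arXiv:2301.02003, 2023.
6. C. H. Bennett. Logical reversibility of computation. *IBM J. Res. Dev.* 17, 1973.
7. T. S. Chow. Testing software design modeled by finite-state machines. *IEEE Trans. Softw. Eng.* 4, 1978.
8. C. Dürr, M. Heiligman, P. Høyer, M. Mhalla. Quantum query complexity of some graph problems. *SIAM J. Comput.* 35, 2006.
9. U. Feige, P. Raghavan, D. Peleg, E. Upfal. Computing with noisy information. *SIAM J. Comput.* 23, 1994.
10. M. Fica, J. Otop. Active automata learning with advice. arXiv:2508.10535, 2025.
11. L. K. Grover. A fast quantum mechanical algorithm for database search. *STOC*, 1996.
12. P. Høyer, M. Mosca, R. de Wolf. Quantum search on bounded-error inputs. *ICALP*, 2003.
13. M. Isberner, F. Howar, B. Steffen. The TTT algorithm: a redundancy-free approach to active automata learning. *RV*, 2014.
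14. M. Kearns, U. Vazirani. *An Introduction to Computational Learning Theory*. MIT Press, 1994.
15. R. Kothari. An optimal quantum algorithm for the oracle identification problem. *STACS*, 2014.
16. L. Kruger, B. Garhewal, F. Vaandrager. Lower bounds for active automata learning. *ICGI*, PMLR 217, 2023.
17. L. Kruger, S. Junges, J. Rot. State matching and multiple references in adaptive active automata learning. arXiv:2406.19714, 2024.
18. C. Y.-Y. Lin, H.-H. Lin. Upper bounds on quantum query complexity inspired by the Elitzur–Vaidman bomb tester. *Theory of Computing* 12, 2016.
19. D. Qiu. Learning quantum finite automata with queries. arXiv:2111.14041, 2021.
20. R. L. Rivest, R. E. Schapire. Inference of finite automata using homing sequences. *Inf. Comput.* 103, 1993.
21. R. A. Servedio, S. J. Gortler. Equivalences and separations between quantum and classical learnability. *SIAM J. Comput.* 33, 2004.
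22. F. Vaandrager, B. Garhewal, J. Rot, T. Wißmann. A new approach for active automata learning based on apartness. *TACAS*, 2022. arXiv:2107.05419.
23. M. P. Vasilevskii. Failure diagnosis of automata. *Cybernetics* 9, 1973.
24. T. Wißmann. Formalized run-time analysis of active learning – coalgebraically in Agda. arXiv:2602.16427, 2026.

## A Omitted Proofs

### Proof of Lemma 2.3

We use the theorem of Dürr, Heiligman, Høyer and Mhalla [8] on finding $d$ smallest values of different type. Suppose $N'$ items have distinct values, each item has a type, and there are at least $d$ types. Take the item of least value in each type. A polynomial-time quantum algorithm finds the $d$ smallest of these items with constant success probability, using $O(\sqrt{dN'})$ accesses to values and types.

Discard empty lists and number all claims consecutively from 1 to $N'$. Give claim $p$ the value $p$ if it is false, and $N'+p$ if it is true. One access costs two output queries: one to obtain the output word and one to uncompute it.

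For part 1, give every claim its own type and put $d=\min(g,N')$. For part 2, let the type of a claim be its list, and let $d\le a$ be the number of lists, so that $N'\le aN$. In both cases, a successful run returns all the required positions.

Evaluate the $d\le\sqrt{dN'}$ returned claims classically and discard the true ones. Repeat $O(\log(1/\rho))$ times. For each list, report the earliest false claims found, keeping at most $g$ in part 1 and at most one in part 2. The reports are correct if any repetition succeeds, and they never contain a true claim. ∎

### Proof of Lemma 3.3

We use Lemma 3.5, whose proof is independent of this one. Let $S_0$, $\mathcal H_0$ and $\mathrm{leaf}_0$ be the basis, hypothesis and leaf map at the equivalence query. Write $\delta_0$ and $\lambda_0$ for the functions of $\mathcal H_0$.

At this time $C\subseteq D$, so all claims in $C$ are true. Together with (I), this gives $\mathrm{leaf}_0(sy)=\delta_0(s,y)$ for $s\in S_0$ and $|y|\le\ell$. Hence, for $u\in S_0I^{\le\ell-1}$ and $a\in I$,
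$$\mathrm{leaf}_0(ua)=\delta_0(\mathrm{leaf}_0(u),a),\qquad f(ua)=\lambda_0(\mathrm{leaf}_0(u),a).\tag{1}$$

Suppose the first $j\le\ell-1$ calls received conflicts, and let $S_j$, $h_j$ and $\mathcal H_j$ be the resulting data. Each call moves one frontier word to the basis, so $S_j\subseteq S_0I^{\le j}$.

For $u\in S_j$, invariant (I) says that $ua$ and $h_j(ua)$ reach the same leaf of the current tree. That tree refines the old one, so
$$\mathrm{leaf}_0(h_j(ua))=\mathrm{leaf}_0(ua).$$
By (1), the map $\mathrm{leaf}_0\colon S_j\to S_0$ therefore preserves transitions and outputs. It also preserves the initial state, so $\mathcal H_j$ is equivalent to $\mathcal H_0$.

Thus the last output of $\mathcal H_j$ on $xi$ is still wrong. This output is $f(\delta^{\mathcal H_j}(\epsilon,x)\,i)$, so call $j+1$ also receives a conflict. ∎

### Proof of Lemma 3.4

Write $x=i_1\cdots i_t$. For $0\le j\le t$, put
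$$s_j=\delta^{\mathcal H}(s,i_1\cdots i_j),\qquad o_j=f(s_j\,i_{j+1}\cdots i_t\,e).$$
The conflict says that $o_0\ne o_t$. Binary search finds $j$ with $o_j\ne o_{j+1}$.

Put $v=s_ji_{j+1}$ and $e'=i_{j+2}\cdots i_t\,e$. Then $h(v)=s_{j+1}$ and $f(ve')\ne f(h(v)e')$. In particular $h(v)\ne v$. Since $h$ is the identity on $S$, we have $v\in F$. ∎

### Proof of Lemma 3.5

By (I), both $v$ and $r$ reach the old leaf $r$. The word $v$ passes the new test and $r$ fails it, so each reaches its own new leaf. The only other stored words affected by the change are those of $U$. Split assigns them using true certificates.

Since the old basis is prefix-closed and does not contain $v$, the words $vi$ are new frontier words. With correct reports, Sift moves each of them along its true branch. Hence (I) holds again. ∎

### Proof of Theorem 3.6

Invariant (I) holds after initialization and is preserved by Lemmas 3.3 and 3.5. So $|S|\le n$, and Refine is called at most $n-1$ times. Every failed equivalence query causes $\ell$ of these calls. The number of equivalence queries is therefore at most $\lfloor(n-1)/\ell\rfloor+1=\lceil n/\ell\rceil$.

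Equivalence queries, binary searches and calls of Sift contribute at most $3n$ steps. To count the others, divide the run into *phases*. For $\mu=n,n/2,n/4,\ldots$, phase $\mu$ is the period in which $\mu/2<|S|\le\mu$. These values of $\mu$ sum to at most $2n$.

*Passes of Split.* Suppose $c_1$ words of $U$ pass the test and $c_0$ fail it, so that $c=c_0+c_1$. In any pass but the last, both reports have $g$ elements. The longer certificate then covers at least $g$ words of each kind. Since $c\min(c_0,c_1)\le2c_0c_1$, the number of passes is at most
$$1+\frac{\min(c_0,c_1)}g\le1+\frac{2c_0c_1}{k^2|S|}.$$

The split separates $c_0c_1$ pairs of words, and those pairs never share a leaf again. The splits of phase $\mu$ involve at most $k\mu$ words altogether. Their products $c_0c_1$ thus sum to at most $k^2\mu^2/2$, and the fractions on the right sum to at most $2\mu$. Over the whole run there are at most $n+4n$ passes.

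*Steps of (R1).* At most $n$ of these steps find a false claim, since each such step leads to Refine. At most $n$ find no false claim in a list shorter than $k^\ell|S|$, since each such step is followed by an equivalence query. Every other step in phase $\mu$ adds more than $k^\ell\mu/2$ new true claims to $D$.

Up to the end of phase $\mu$, at most $\mu(k+\dots+k^\ell)\le2k^\ell\mu$ words $sx$ occur in the definition of $C$. Each contributes at most one true claim per test and one true output claim. There are at most $\mu-1$ tests, so $|D|\le2k^\ell\mu^2$.

Hence phase $\mu$ has at most $4\mu$ of these other steps, and (R1) contributes at most $2n+8n$ steps. The total is at most $3n+5n+10n=18n$. ∎

### Proof of Lemma 3.7

An equivalence step uses one output query. Part 1 of Refine uses $O(\log(m+\ell))$, and $\log\ell\in O(k^{\ell/2})$. Both have empty certificates, as do empty steps.

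A step of (R1) searches at most $k^\ell\nu$ claims, so Lemma 2.3(1) with $g=1$ applies.

In a pass of Split we have $c\le k\nu$, and hence $gc\le2k^2\nu$. Two applications of Lemma 2.3(1), each with error $\rho/2$, cost $O(k\sqrt\nu\log(1/\rho))$ queries. The certificate has at most $2k\nu$ claims.

In Sift, leaving a heavy path at least halves the number of leaves below a word. This holds for any report, correct or not. So stage $j=0,1,\ldots$ has at most $k$ lists, each shorter than $\nu/2^j$. Apply Lemma 2.3(2) with error $\rho/2^{j+1}$ in stage $j$. The total error is at most $\rho$, and the certificate has at most $2k\nu$ claims. The number of queries is
$$k+\sum_{j\ge0}O\Big(k\sqrt{\nu/2^j}\,\big(j+1+\log(1/\rho)\big)\Big)=O\big(k\sqrt\nu\log(1/\rho)\big).$$

Finally, $k\le k^{\ell/2}$ because $\ell\ge2$. ∎

### Proof of Lemma 3.8

Audits report only false claims, so they never delete a sound step. A rollback restores the complete configuration, and a step with a true certificate has correct reports. The sound steps therefore form an initial part of an exact run.

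An *episode* begins when a step is executed on an entirely sound log and produces a false claim. It ends when that step is deleted or the learner halts. The wasted steps are exactly the steps executed during episodes. All probability bounds below hold conditionally on the preceding history, so the teacher may be adaptive.

By Lemma 3.7, a step executed on an entirely sound log starts an episode with probability at most $\rho$. Otherwise it lengthens the sound part of the log. For each length of the sound part, the expected number of episodes is thus at most $\rho/(1-\rho)\le2\rho$. By Theorem 3.6, steps are attempted at no more than $18n$ such lengths. The expected number of episodes is at most $36\rho n$.

Consider an episode that begins at time $\tau_0$ and lasts $X$ steps. For $j\ge1$, let $\tau_j$ be the least multiple of $2^j$ with $\tau_j\ge\tau_0$. Then $\tau_j<\tau_0+2^j$.

Suppose the episode reaches the audit at time $\tau_j$. That audit has level at least $j$, so it covers step $\tau_0$. The first false claim in its list belongs to that step. Hence the audit ends the episode with probability at least $1-4^{-j}$.

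It follows that $\Pr[X>2^j]\le4^{-j}$, and so
$$\mathbb E X\le2+\sum_{j\ge1}2^j4^{-j}=3.$$
The expected number of wasted steps is at most $3\cdot36\rho n$. ∎

### Proof of Theorem 3.9

There are at most $18n$ sound steps, and the expected number of wasted steps is at most $\gamma^2n$. So the learner halts with probability 1. It halts only after the answer `yes`.

By Markov's inequality, at most $\gamma n$ steps are wasted, with probability at least $1-\gamma$. Assume this event. Then at most $19n$ steps are executed. A wasted step poses at most one equivalence query and adds at most one basis word, so part 2 follows from Theorem 3.6.

The basis has at most $2n$ words. By Lemma 3.7, the steps use
$$O\big(k^{\ell/2}n^{3/2}\log(1/\gamma)+n\log m\big)$$
output queries. There are at most $19n/2^j$ audits of level $j$, each searching at most $2^j\cdot4k^\ell n$ claims. Together they cost
$$\sum_{j\ge1}\frac{19n}{2^j}\,O\big(j\sqrt{2^jk^\ell n}\big)=O(k^{\ell/2}n^{3/2}).$$

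Basis words are shorter than $2n$, because $S$ is prefix-closed. By Lemma 3.4, a new test word has length at most $\max(m,\ell)$, or extends an existing test word by at most $\ell$ symbols. The tree has fewer than $2n$ tests, so all queries have length $O(m+\ell n)$. This proves part 1.

All lists, saved configurations and search circuits have size polynomial in the stated parameters, which proves part 3. ∎

### Proof of Theorem 4.1

*The machines.* The construction has positive integer parameters $p$, $t$, $G\le k-1$ and $\ell'$. Fix distinct inputs $a$ and $b$, and disjoint sets $I_1,\dots,I_G\subseteq I\setminus\{a\}$, each of size $\lfloor(k-1)/G\rfloor$.

There are source states $u_0,\dots,u_{p-1}$, countdown states $v_0,\dots,v_{t-1}$, and a sink. The initial state is $u_0$. Input $a$ leads from $u_r$ to $u_{r+1}$ and from $v_d$ to $v_{d-1}$, whenever these states exist. Input $b$ leads from $v_0$ to the sink with output 1.

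A *lock* is a pair $j=(r,c)$ with $0\le r<p$ and $1\le c\le G$. Its *secret* is a pair
$$z_j=(x,d)\in I_cI^{\ell'-1}\times\{0,\dots,t-1\}.$$
The word $x$ leads from $u_r$ to $v_d$ through $\ell'-1$ states private to this lock. All unspecified transitions lead to the sink, and all unspecified outputs are 0.

The number of locks and the number of possible secrets per lock are
$$L=Gp,\qquad P=\lfloor(k-1)/G\rfloor\,k^{\ell'-1}\,t.$$
The machine has $p+L(\ell'-1)+t+1$ states. We choose the secrets independently and uniformly at random.

For a possible secret $y=(x,d)$ of lock $j=(r,c)$, define the *probe* $w_{j,y}=a^rxa^db$. Any word has at most one probe as a prefix. Indeed, its leading $a$'s determine $r$, the next $\ell'$ symbols determine $x$ and $c$, and the following $a$'s determine $d$. Moreover, $f(w)=1$ exactly when $w=w_{j,z_j}$ for some lock $j$.

*The teacher.* Given a hypothesis, the teacher *inspects* the locks in a fixed order. To inspect a lock, it compares the last outputs of the hypothesis and the hidden machine on the probes of that lock, again in a fixed order. It returns the first probe on which they differ. If every lock passes, it answers `yes` or returns any counterexample, as appropriate.

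Cut the learner off before it exceeds either query budget. Call a lock *cracked* if it passes its first inspection, and let $\pi_j$ be the probability that lock $j$ is cracked. At most one lock fails per equivalence query, and in a successful run every lock is inspected. Hence
$$\sum_j\pi_j\ge\frac{L-E}{2}.\tag{2}$$

*One lock.* Pad the run with queries for the empty word, so that it has exactly $T$ output queries. Let $q_{j,\tau}$ be the probability that measuring the word register just before output query $\tau$ would give an extension of a probe of lock $j$. Then $\sum_jq_{j,\tau}\le1$. We claim that
$$\pi_j\le\frac2P+\frac{16}{\sqrt P}\sum_{\tau=1}^Tq_{j,\tau}.\tag{3}$$

Fix $j$ and all secrets other than $z_j$. Stop the run immediately before lock $j$ is first inspected, and query only the empty word from then on. Stopping is a classical event and the two runs agree until it occurs, so this cannot increase the probability of querying lock $j$ at any time.

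Before the stop, the teacher's answers do not depend on $z_j$. The stopped run is therefore a quantum algorithm that depends on $z_j=y$ only through its $T$ calls to the output unitary $U_y$.

Its *guess* is the unique $y$ for which the hypothesis at the stop outputs 1 at the end of $w_{j,y}$. It makes no guess if there is no stop or no such unique $y$. The lock is cracked exactly when the guess equals $z_j$.

Purify this algorithm and write $\psi_y$ for its state when $z_j=y$. For independent uniform $y$ and $y'$, put
$$\Delta=\mathbb E\|\psi_y-\psi_{y'}\|^2=2-2\,\mathbb E\operatorname{Re}\langle\psi_y,\psi_{y'}\rangle.$$
Initially $\Delta=0$, and only output queries change it.

Let $\Pi_y$ project onto the query words that extend $w_{j,y}$. These projections are mutually orthogonal and commute with the output unitaries. The unitaries $U_y$ and $U_{y'}$ agree outside the ranges of $\Pi_y$ and $\Pi_{y'}$. So one query changes $\langle\psi_y,\psi_{y'}\rangle$ by at most
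$$2\|\Pi_y\psi_y\|\,\|\Pi_y\psi_{y'}\|+2\|\Pi_{y'}\psi_y\|\,\|\Pi_{y'}\psi_{y'}\|.$$

Let $q=\mathbb E_y\sum_{y''}\|\Pi_{y''}\psi_y\|^2$ just before the query. Then
$$\mathbb E\|\Pi_y\psi_y\|^2\le q,\qquad\mathbb E\|\Pi_y\psi_{y'}\|^2=q/P.$$
By the Cauchy–Schwarz inequality, the expected change of the inner product is at most $4q/\sqrt P$. Hence $\Delta$ grows by at most $8q/\sqrt P$.

At the end, let $\Gamma_y$ project onto the guess $y$. The probability of a correct guess is
$$\mathbb E\|\Gamma_y\psi_y\|^2\le2\,\mathbb E\|\Gamma_y\psi_{y'}\|^2+2\Delta\le\frac2P+2\Delta.$$
Summing the increases of $\Delta$ and averaging over the other secrets proves (3).

*All locks.* Inequalities (2) and (3) give
$$\frac{L-E}2\le\frac{2L}P+\frac{16T}{\sqrt P}.$$
If $L-E\ge\beta L/4$ and $P\ge32/\beta$, it follows that
$$T\ge\frac{\beta}{256}\,L\sqrt P.\tag{4}$$
We take $t=\lfloor\beta n/4\rfloor$, so the condition on $P$ holds for large $n$.

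*Part 1.* Take $\ell'=1$, $G=k-1$ and $p=n-t-1$. The machine has $n$ states and $P=t$. For large $n$,
$$(1-\beta/2)(k-1)n\le L\le(k-1)n.$$
So $L-E\ge\beta L/2$, and (4) gives $T\in\Omega(kn^{3/2})$.

*Part 2.* Put $G=\lceil4/\beta\rceil$. If $k\le G$, then $k^{\ell/2}$ is bounded by a constant and $E\le(1-\beta)(k-1)n$, so part 1 suffices.

Otherwise take $\ell'=\ell$ and
$$p=\left\lfloor\frac{n-t-1}{1+G(\ell-1)}\right\rfloor.$$
The machine has at most $n$ states, and $L\le n/(\ell-1)$. For large $n$,
$$L\ge\frac{(1-\beta/4)\,n}{(1+\beta/4)(\ell-1)}-G-1\ge\Big(1-\frac{3\beta}4\Big)\frac n{\ell-1}.$$
Thus $L-E\ge\beta L/4$. Since $L\in\Omega(n)$ and $P\in\Omega(k^\ell n)$, inequality (4) gives $T\in\Omega(k^{\ell/2}n^{3/2})$. ∎

### Proof of Corollary 4.2

Put $\ell=\lceil1/\alpha\rceil$, so that $1/\ell<\alpha<1/(\ell-1)$. For the upper bound, apply Theorem 3.9 with $\gamma=(\alpha-1/\ell)/2$ and $n$ large. For the lower bound, apply Theorem 4.1(2) with $\beta=1-\alpha(\ell-1)$. ∎

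### Proof of Remark 4.3

Use the machines and the teacher from part 1 of Theorem 4.1. In the run stopped for lock $j$, regard each query that extends a probe of this lock as a *trial* of one secret. Regard the final guess as a trial too. The expected number of trials is at most $A_j=1+\sum_\tau q_{j,\tau}$.

Given that all earlier trials failed, each of the first $\lfloor P/2\rfloor$ trials succeeds with probability at most $2/P$. So one of them succeeds with probability at most $2A_j/P$. By Markov's inequality, there are more than $P/2$ trials with probability at most $2A_j/P$. Hence $\pi_j\le4A_j/P$.

Now (2) gives $(L-E)/2\le4(T+L)/P$. Since $L-E\ge\beta L/2$, we obtain $T\ge\beta LP/16-L\in\Omega(kn^2)$. ∎
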